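\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{conj}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ME}{\mathrm{ME}}

\begin{document}

\begin{frontmatter}
\title{Correlation gap with bivariate information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When only the marginal probabilities of $n$ random elements are known, a single distribution, the independent one, attains the worst-case expected value of every nonnegative monotone submodular function up to a factor $e/(e-1)$. We determine what becomes of this theorem when the joint probabilities of the pairs joined by the edges of a graph are also known. The ``bivariate correlation gap'' is the best factor that one distribution consistent with the data can guarantee for all such functions. We show that its worst case has exact order (a) $1$ on paths, (b) $\log^2 n/\log\log n$ on trees and (c) $\sqrt n$ on general graphs. We also determine the gap of the maximum entropy distribution on every tree, up to a constant factor. It is bounded for Markov chains, but has order $\sqrt n$ on a tree of depth two. Thus the customary substitute for independence can be far from the best one. Two applications and a conjecture conclude the paper.
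\end{abstract}
\end{frontmatter}

\section{Introduction}
The correlation gap theorem \cite{CCPV,ADSY} is the basic justification for ignoring unknown dependence in submodular optimization. If only marginal probabilities are given, no dependence among the elements can raise the expected value of a nonnegative monotone submodular function above $e/(e-1)$ times its value under independence. The independent distribution is \emph{oblivious}, in that it does not depend on the function. This is what reduces a distributionally robust problem to an ordinary stochastic one \cite{ADSY}, and it also underlies the uses of the theorem in contention resolution \cite{CVZ} and mechanism design \cite{Yan}.

Ramachandra and Natarajan \cite{RN} brought second-order information into this setting by requiring the elements to be pairwise independent. They conjectured that this requirement lowers the maximum expected value by a factor of at most $4/3$. They later disproved the conjecture \cite{RN2}, and the worst-case factor is now known to be $e/(e-1)$ \cite{Ram}. They also stressed that the distributions attaining the maximum are not oblivious. For pairwise independent data this costs only a constant, since the independent distribution is still feasible. Once a single pair is known to be correlated, it is not. In this paper we ask whether an oblivious, nearly extremal distribution exists for \emph{arbitrary} bivariate data. We answer the question up to constant factors for paths, for trees and for general graphs.

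\subsection{Preliminaries}
Let $N$ be a set of $n$ elements. We write $\F$ for the class of functions $f:2^N\to\mathbb R_+$ that are monotone, submodular and satisfy $f(\emptyset)=0$. Adding a positive constant to $f$ cannot increase any of the ratios studied here, so the last condition is harmless. Put $f(A\mid B)=f(A\cup B)-f(B)$. For $f\in\F$ this quantity is nonincreasing in $B$, belongs to $\F$ as a function of $A$, and satisfies
\begin{equation}\label{eq:subadd}
f(A_1\cup\dots\cup A_m)\le f(B)+\sum_{j=1}^m f(A_j\mid B).
\end{equation}
For $x\in[0,1]^n$, the concave closure $f^+(x)$ is the largest value of $\E f(S)$ over random sets with $\PP(i\in S)=x_i$ for all $i$. The multilinear extension $F(x)$ is the value obtained when the elements are mutually independent.

\begin{theorem}[\cite{CCPV,ADSY}]\label{thm:classic}
For all $f\in\F$ and $x\in[0,1]^n$, we have $f^+(x)\le \frac{e}{e-1}F(x)$.
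\end{theorem}

Our proofs do not use Theorem \ref{thm:classic}. They use \eqref{eq:subadd} and the following standard fact.

\begin{lemma}\label{lem:frac}
Let $f\in\F$ and $A_1,\dots,A_m\subseteq N$. If a random set $J$ of indices contains each $j$ with probability at least $p$, then $\E f(\bigcup_{j\in J}A_j)\ge p\,f(\bigcup_{j=1}^m A_j)$.
\end{lemma}
\begin{proof}
Take expectations in $f(\bigcup_{j\in J}A_j)\ge\sum_{j\in J}f(A_j\mid A_1\cup\dots\cup A_{j-1})$.
\end{proof}

\section{Set Functions with Bivariate Information}
Pairwise data are commonly used in two ways. The first is to bound an expectation over all distributions that agree with the data. Here trees are the standard tractable structure, from Hunter's bound on the probability of a union \cite{Hunter} to tight bounds for sums of Bernoulli variables \cite{PN} and for expected shortfall \cite{DDN}. Marginals on larger sets that overlap in a tree-like pattern are treated in \cite{DLN}. The second way is to fit the distribution of maximum entropy. This gives the Chow--Liu distribution on a tree \cite{CL} and the pairwise models used for neural populations \cite{SBSB}. We measure how far the second approach, or any other choice of a single distribution, can be from the first.

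\subsection{A Bivariate Correlation Gap}
Let $G=(N,E)$ be a graph. A \emph{specification} $\mu$ on $G$ consists of numbers $x_i$ for $i\in N$ and $x_{ij}$ for $ij\in E$, such that the linear program below is feasible.

\begin{definition}\label{def:gap}
The worst-case expected value of $f$ under $\mu$ is
\begin{equation}\label{eq:lp}
\begin{array}{rll}
f^\mu=\max & \sum_{S\subseteq N}\theta(S)f(S)\\[2pt]
\text{s.t.} & \sum_{S\ni i,j}\theta(S)=x_{ij}, & ij\in E,\\[2pt]
& \sum_{S\ni i}\theta(S)=x_i, & i\in N,\\[2pt]
& \sum_{S\subseteq N}\theta(S)=1,\quad\theta\ge0.
\end{array}
\end{equation}
Let $\Theta(\mu)$ be the feasible set and let $\theta^{\ME}$ be its member of maximum entropy. For $\theta\in\Theta(\mu)$, put $\gap(\theta)=\sup_{f\in\F}f^\mu/\E_\theta f$, where $0/0=1$. The bivariate correlation gap of $G$ and its maximum entropy version are
\[
\kappa(G)=\sup_\mu\ \inf_{\theta\in\Theta(\mu)}\gap(\theta),\qquad
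\kappa^{\ME}(G)=\sup_\mu\ \gap(\theta^{\ME}).
\]
\end{definition}

If $G$ has no edges, then $f^\mu=f^+(x)$. If $G$ is complete and $x_{ij}=x_ix_j$, then $f^\mu$ is the pairwise independent extension $f^{++}(x)$ of \cite{RN}. In both cases $\theta^{\ME}$ is the independent distribution, and Theorem \ref{thm:classic} bounds its gap. For general data, every feasible $\theta$ has gap at most $n$, because $f^\mu\le\sum_i x_if(\{i\})\le n\,\E_\theta f$. We are not aware of a better previous bound, even on paths. Table \ref{tab:results} lists our results.

\begin{table}[!htbp]
\caption{Largest gap over the graphs on $n$ vertices in each class.}
\label{tab:results}
\begin{center}
\begin{tabular}{llll}
Graphs & $\kappa$ & $\kappa^{\ME}$ & Source\\ \hline
No edges & $\le e/(e-1)$ & $\le e/(e-1)$ & \cite{CCPV,ADSY}\\
Paths, stars, caterpillars & $\Theta(1)$ & $\Theta(1)$ & Theorem \ref{thm:me}\\
Trees & $\Theta(\log^2n/\log\log n)$ & $\Theta(\sqrt n)$ & Theorems \ref{thm:me} and \ref{thm:tree}\\
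Every cycle is a triangle & $\Omega(n^{1/3})$ & $\Omega(\sqrt n)$ & Theorems \ref{thm:me} and \ref{thm:cactus}\\
All graphs & $\Theta(\sqrt n)$ & $\Omega(\sqrt n)$ & Theorem \ref{thm:general}\\ \hline
\end{tabular}
\end{center}
\end{table}

The closest earlier work we know comes from the group Steiner problem. Suppose that a vertex of a rooted tree can be present only when its parent is. Then $\theta^{\ME}$ is the randomized rounding of Garg, Konjevod and Ravi \cite{GKR}, who showed that it loses at most a logarithmic factor for the probability of a union. Halperin et al.\ \cite{HKKSW} showed that such a loss is unavoidable, and Lemma \ref{lem:gadget} below is a variant of their argument. The new difficulty with general data is that a connected group of present vertices can start anywhere in the tree. Groups that start at different vertices then compete for the probability available on an edge.

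\section{Tight Bound for Maximum Entropy on Trees}\label{sec:me}
Throughout this section and the next, $T$ is a tree on $n\ge2$ vertices with an arbitrary root $o$. The parent of $v$ is $p(v)$, and $T_v$ consists of $v$ and its descendants. We write $u\preceq v$ if $v\in T_u$, and then $[u,v]$ is the vertex set of the path from $u$ to $v$. A \emph{leaf} is a vertex without children. A \emph{twig} is a non-leaf all of whose children are leaves. Let $b\ge1$ be the number of twigs. Suitably rooted paths, stars and caterpillars have $b=1$.

A specification determines a $2\times2$ table of probabilities on every edge. Conversely, nonnegative edge tables that agree at the vertices are always realized by a measure. One draws the state of the root, and then draws the state of each vertex conditionally on that of its parent. We call this measure the \emph{Markov tree} of the tables. By the chain rule for entropy, the Markov tree of $\mu$ is $\theta^{\ME}$.

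We begin with an instance on which $\theta^{\ME}$ does badly. Suppose that $b\ge2$. Let $t_1,\dots,t_b$ be the twigs, pick a child $e_i$ of each $t_i$, and let $H=N\setminus\bigcup_iT_{t_i}$. With $\epsilon=1/(1+\sqrt b)$, let $\mu$ be the specification of the distribution that has mass $\epsilon$ on $H\cup\{t_1,\dots,t_b\}$ and mass $\epsilon/\sqrt b$ on each $\{t_i,e_i\}$. Let $f(S)$ indicate that $S$ contains some $e_i$. Then $f^\mu\ge\epsilon\sqrt b$. Under $\theta^{\ME}$, the connected set $H$ is entirely present with probability $\epsilon$, and is entirely absent otherwise. The probability that $H$ is absent and $t_i$ is present is $\epsilon/\sqrt b$. The leaf $e_i$ is present only if $t_i$ is, and then with probability at most $1/\sqrt b$. So $\E_{\theta^{\ME}}f\le\epsilon+b\cdot\epsilon/b$, and
\begin{equation}\label{eq:spider}
\kappa^{\ME}(T)\ge\sqrt b/2 .
\end{equation}

Here the Markov tree spends most of the probability of $e_i$ on the event that $H$ is present, where little of it is needed. We now define distributions that give priority to chosen starting points. A \emph{cluster} of $S\subseteq N$ is a connected component of the subgraph induced by $S$. The \emph{top} of a connected set is its vertex nearest to $o$. Under every member of $\Theta(\mu)$, the vertex $v$ is the top of a cluster with probability $a_v=x_v-x_{p(v)v}$, where $a_o=x_o$.

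Fix $A\subseteq N$. Let $\alpha_v=a_v$ for $v\in A$ and $\alpha_v=0$ otherwise. Working down from the root, define
\begin{equation}\label{eq:yz}
y_o=0,\qquad y_v=\min\{z_{p(v)},\,x_{p(v)v}\}\quad(v\ne o),\qquad z_v=\alpha_v+y_v .
\end{equation}
Then $z_v\le x_v$. Give every vertex one of three states, \emph{marked}, \emph{unmarked} or \emph{absent}, with probabilities $z_v$, $x_v-z_v$ and $1-x_v$. The entries of Table \ref{tab:three} are nonnegative and have these row and column sums. Take the Markov tree of these tables, and let $\theta_A$ be the law of the set of vertices that are not absent. Then $\theta_A\in\Theta(\mu)$. The marked vertices are exactly those in clusters whose top lies in $A$. If $A=N$, then $z=x$ and $\theta_N=\theta^{\ME}$.

\begin{table}[!htbp]
\caption{Joint probabilities of the states of $u=p(v)$ and $v$ that define $\theta_A$.}
\label{tab:three}
\begin{center}
\begin{tabular}{l|ccc}
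 & $v$ marked & $v$ unmarked & $v$ absent\\ \hline
$u$ marked & $y_v$ & $0$ & $z_u-y_v$\\
$u$ unmarked & $0$ & $x_{uv}-y_v$ & $x_u-\max\{z_u,x_{uv}\}$\\
$u$ absent & $\alpha_v$ & $a_v-\alpha_v$ & $1-x_u-a_v$\\ \hline
\end{tabular}
\end{center}
\end{table}

Let $\C_A$ be the family of connected sets with top in $A$, and let $S^A$ be the union of the clusters of $S$ that belong to $\C_A$. For $\pi\in\Theta(\mu)$, let $\Lambda_\pi(C)$ be the probability under $\pi$ that $C$ is a cluster. We write $\Lambda$ for $\Lambda_{\theta_A}$. All sums over $C$ run over $\C_A$. The first of our two lemmas reduces the problem to a comparison of single clusters.

\begin{lemma}\label{lem:reduce}
Suppose that $x_v\le1/2$ for all $v$. Let $\pi\in\Theta(\mu)$ and $K\ge0$ satisfy $\sum_C\Lambda_\pi(C)g(C)\le K\sum_C\Lambda(C)g(C)$ for all $g\in\F$. Then $\E_\pi f(S^A)\le4(K+1)\,\E_{\theta_A}f$ for all $f\in\F$.
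\end{lemma}
\begin{proof}
Sample each $C\in\C_A$ independently with probability $\Lambda(C)$, and let $Z$ be the union of the sampled sets. Put $g(B)=\E f(B\mid Z)$, so that $g\in\F$. Fix an order on $\C_A$, and let $Z_{<C}$ be the union of the sampled sets that precede $C$. Then
\[
\E f(Z)=\sum_C\Lambda(C)\,\E f(C\mid Z_{<C})\ge\sum_C\Lambda(C)g(C).
\]
By \eqref{eq:subadd} and the hypothesis,
\[
\E_\pi f(S^A)\le\E f(Z)+\sum_C\Lambda_\pi(C)g(C)\le(K+1)\,\E f(Z).
\]

It remains to show that $\E f(Z)\le4\,\E f(X)$, where $X\sim\theta_A$ is independent of the sample. For a set $C$ with top $t$, let $O_C$ be the event that $p(t)\notin X$, or the sure event if $t=o$. It has probability at least $1/2$. Keep only the sampled sets for which $O_C$ occurs. Lemma \ref{lem:frac} and \eqref{eq:subadd} give
\[
\tfrac12\E f(Z)\le\E f(X)+\sum_C\Lambda(C)\,\E[\mathbf 1_{O_C}f(C\mid X)]
\le\E f(X)+\sum_C\Lambda(C)\,\E[f(C\mid X\setminus T_t)\mid O_C].
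\]
Given $O_C$, the Markov property makes $X\setminus T_t$ independent of the event that $C$ is a cluster of $X$, and that event implies $O_C$. The last sum therefore equals the expectation of $\sum f(C\mid X\setminus T_t)$, taken over the clusters $C\in\C_A$ of $X$. List these clusters by nondecreasing depth of their tops. The clusters listed before $C$ lie in $X\setminus T_t$, so this sum is at most $f(X)$.
\end{proof}

The second lemma uses a version of the heavy path decomposition \cite{ST}. Let $s(v)$ be the number of twigs in $T_v$. The \emph{level} $\ell(v)$ is $0$ for a leaf and $1+\lfloor\log_2s(v)\rfloor$ otherwise. Levels do not increase away from the root, and the largest is $L=1+\lfloor\log_2b\rfloor$. A vertex has at most one child of its own level, called its \emph{heavy} child. So the maximal connected sets of constant level are downward paths, which we call \emph{strands}. Vertices on different strands of the same level have disjoint subtrees. Hence, for $\ell\ge1$,
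\begin{equation}\label{eq:count}
\text{at most } s(t)/2^{\ell-1}\text{ strands of level $\ell$ meet }T_t .
\end{equation}

\begin{lemma}\label{lem:key}
Let $0<\delta_0=\delta_1\le\dots\le\delta_L\le1/2$. Give weight $\delta_\ell$ to each strand of level $\ell\ge1$, and weight $0$ to each strand of level $0$. Suppose that, for every $t\in A$, the strands that meet $A\cap T_t$ have total weight at most $\Delta$. Then, for all $\pi\in\Theta(\mu)$ and $g\in\F$,
\[
\sum_C\Lambda_\pi(C)g(C)\le\Big(7+6\Delta+\sum_{\ell=0}^L\frac1{\delta_\ell}\Big)\,\Gamma,
\qquad\text{where }\Gamma=\sum_C\Lambda(C)g(C).
\]
\end{lemma}
\begin{proof}
We bound $g(C)$ by a price for the top of $C$ plus a price for each of its edges, and then charge the prices to $\Gamma$. Write $\delta(v)=\delta_{\ell(v)}$.
\begin{enumerate}
\item \emph{The clusters of $\theta_A$.} Put $\rho_v=y_v/z_{p(v)}$ for $v\ne o$, and $\beta_v=y_v/z_v$ for all $v$. In these two ratios $0/0$ means $0$. Note that $\beta_o=0$ and $\alpha_v=(1-\beta_v)z_v$. For $u\preceq v$, let $\rho(u,v)$ and $\beta(u,v)$ be the products of $\rho_i$ and of $\beta_i$ over $i\in[u,v]\setminus\{u\}$. From $z_{p(i)}\rho_i=z_i\beta_i$ we get $z_u\rho(u,v)=z_v\beta(u,v)$.

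Open each edge $p(v)v$ independently with probability $\rho_v$. Let $D_v$ be the set of vertices of $T_v$ reachable from $v$ by open edges. By Table \ref{tab:three}, $\Lambda(C)=\alpha_t\,\PP(D_t=C)$ when $C$ has top $t$. For $t\preceq v$, let $D[t,v]=\bigcup_{u\in[t,v]}D_u$. This set does not depend on which edges of the path $[t,v]$ are open, and it equals $D_t$ when all of them are. So, for every function $\phi$,
\begin{equation}\label{eq:palm}
\sum_{C\ni v,\ C\text{ has top }t}\Lambda(C)\phi(C)=m(t,v)\,\E\phi(D[t,v]),
\qquad m(t,v)=\alpha_t\rho(t,v)=z_v(1-\beta_t)\beta(t,v).
\end{equation}
The masses $m(t,v)$ telescope. For $u'\preceq u\preceq v$,
\begin{equation}\label{eq:tele}
\sum_{t\in[u',u]}m(t,v)=z_v\,\beta(u,v)\,\big(1-\beta_{u'}\beta(u',u)\big).
\end{equation}

\item \emph{Blocks.} Let $B_v$ be $T_v$ with the subtree of the heavy child removed, if there is one. Put $K_v=D_v\cap B_v$. Order $N$ by depth-first preorder, visiting heavy children last, and let $N_{<v}$ be the set of vertices before $v$. Each $B_v$ is an interval of this order that starts at $v$. The blocks of the vertices of any one level are disjoint. Expanding $g(C)$ into increments along the order gives, for each $\ell$,
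\begin{equation}\label{eq:chain}
\sum_{v:\,\ell(v)=\ell}g(C\cap B_v\mid C\cap N_{<v})\le g(C).
\end{equation}
For $t\preceq p(v)$ we also have
\begin{equation}\label{eq:past}
D[t,v]\cap B_v=K_v,\qquad D[t,v]\cap N_{<v}\subseteq\bigcup_{u\in[t,p(v)]}K_u .
\end{equation}
To see the inclusion, take $i$ in its left side and let $u$ be the lowest vertex of $[t,v]$ with $u\preceq i$. Then $u\ne v$ and $i\in D_u$. Either $i=u$, or $i$ lies in the subtree of a child of $u$ that is visited before the child leading to $v$. That child is not heavy, so $i\in K_u$.

\item \emph{Prices.} For a non-leaf $v$, let $w(v)$ be the highest vertex $u\preceq v$ with $\beta(u,v)\ge1-\delta(v)$. For a leaf, let $w(v)=v$. Put $W_v=\bigcup_{u\in[w(v),v]}K_u$. If $w(v)\ne v$, then $\beta(w(v),p(v))\ge1-\delta(v)\ge1-\delta(p(v))$. So $w(p(v))\preceq w(v)$ for every $v\ne o$, and $W_v\subseteq W_{p(v)}\cup K_v$.

Let $C$ be connected with top $t$. Start with $W_t$, and add the sets $K_v$ for $v\in C\setminus\{t\}$ from the top down. The current union contains $W_{p(v)}$ when $K_v$ is added, and the final union contains $C$. Hence
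\[
g(C)\le g(W_t)+\sum_{v\in C\setminus\{t\}}g(K_v\mid W_{p(v)}).
\]
Under $\pi$, a cluster in $\C_A$ has top $t$ with probability $\alpha_t$. Induction along \eqref{eq:yz} shows that $\PP_\pi(p(v),v\in S^A)\le y_v$ and $\PP_\pi(v\in S^A)\le z_v$. Therefore
\begin{equation}\label{eq:prices}
\sum_C\Lambda_\pi(C)g(C)\le\sum_{t\in A}\alpha_t\,\E g(W_t)+\sum_{v\ne o}y_v\,\E g(K_v\mid W_{p(v)}).
\end{equation}

\item \emph{The edge prices.} Let $u=p(v)$. By \eqref{eq:tele} and the choice of $w(u)$, we have $\sum_{t\in[w(u),u]}m(t,v)\ge\delta(u)y_v\ge\delta(v)y_v$. For these $t$, \eqref{eq:past} gives $D[t,v]\cap N_{<v}\subseteq W_u$. Thus \eqref{eq:palm} yields
\[
\delta(v)\,y_v\,\E g(K_v\mid W_u)\le\sum_C\Lambda(C)\,g(C\cap B_v\mid C\cap N_{<v}).
\]
Summing one level at a time and using \eqref{eq:chain}, we bound the second sum in \eqref{eq:prices} by $\Gamma\sum_{\ell=0}^L1/\delta_\ell$.

\item \emph{The top prices.} Let $\delta\le1/2$, and consider a downward path that starts at a child of a vertex $u$. Its vertices $t$ with $\beta(u,t)\ge(1-\delta)^2$ form an initial segment, and over this segment
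\begin{equation}\label{eq:log}
\sum_t(1-\beta_t)\le\sum_t\ln(1/\beta_t)\le-2\ln(1-\delta)\le3\delta .
\end{equation}
The vertices $t\in A$ with $w(t)=t$ contribute at most $\sum_t\alpha_t\E g(D_t)=\Gamma$ to the first sum in \eqref{eq:prices}. For any other $t\in A$, write $w=w(t)$ and $\delta=\delta(t)$. Let $w'$ be the highest vertex with $w'\preceq w$ and $\beta(w',w)\ge1-\delta$. Then $\beta(w',t)\ge(1-\delta)^2$, and $W_t\subseteq D[u,t]$ for all $u\preceq w$. There are two cases.

(a) \emph{$w'$ lies on the strand of $t$.} By \eqref{eq:tele}, $\sum_{u\in[w',w]}m(u,t)\ge z_t\delta/2$. So \eqref{eq:palm} gives
\[
\alpha_t\,\E g(W_t)\le\frac{2(1-\beta_t)}{\delta}\sum_{C\text{ has top in }[w',w]}\Lambda(C)g(C).
\]
A set $C$ with top $u$ is charged only by vertices $t$ strictly below $u$ on the strand of $u$, and these satisfy $\beta(u,t)\ge(1-\delta(u))^2$. By \eqref{eq:log}, this case contributes at most $6\Gamma$.

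(b) \emph{$w'$ lies above the strand of $t$.} By \eqref{eq:tele}, $\sum_{u\preceq w}m(u,t)\ge z_t/2$. So \eqref{eq:palm} gives
\[
\alpha_t\,\E g(W_t)\le2(1-\beta_t)\sum_{C\ni t}\Lambda(C)g(C).
\]
Apply \eqref{eq:log} with $u$ the parent of the highest vertex of the strand. The sum of $1-\beta_t$ over the vertices of case (b) on one strand is then at most three times the weight of that strand. The strands that meet $A\cap C$ have total weight at most $\Delta$. This case therefore contributes at most $6\Delta\Gamma$.
\end{enumerate}
Adding the bounds of steps 4 and 5 proves the lemma.
\end{proof}

The assumption $x_v\le1/2$ in Lemma \ref{lem:reduce} costs only an additive $2$ in the gap. Indeed, let $H=\{v:x_v>1/2\}$. Complementing the variables in $H$ maps $\Theta(\mu)$ bijectively onto $\Theta(\mu')$, for a specification $\mu'$ whose marginals are at most $1/2$. This map preserves entropy and the value of $f'(S)=f(S\setminus H)$, which is in $\F$. Suppose that $\theta'\in\Theta(\mu')$ corresponds to $\theta\in\Theta(\mu)$. Lemma \ref{lem:frac} gives $f(H)\le2\,\E_\theta f$, and so
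\begin{equation}\label{eq:flip}
f^\mu\le f(H)+(f')^{\mu'}\le\big(2+\gap(\theta')\big)\,\E_\theta f .
\end{equation}
We can now determine the gap of maximum entropy on every tree. We have not tried to optimize the constants.

\begin{theorem}\label{thm:me}
For every rooted tree $T$ with $b$ twigs,
\[
\tfrac12\sqrt b\le\kappa^{\ME}(T)\le80\sqrt b+34 .
\]
In particular, every two-state Markov chain, of any length and with any time-dependent transition probabilities, has gap bounded by an absolute constant.
\end{theorem}
\begin{proof}
The lower bound is \eqref{eq:spider}, and is trivial for $b=1$. For the upper bound, take $A=N$ and $\delta_\ell=\frac12\sqrt{2^{\ell-1}/b}$ for $1\le\ell\le L$. Since $\sum_{i\ge0}2^{-i/2}<7/2$, \eqref{eq:count} allows $\Delta=\frac74\sqrt b$, and $\sum_{\ell=0}^L1/\delta_\ell\le9\sqrt b$. By Lemma \ref{lem:key}, the cluster inequality in Lemma \ref{lem:reduce} holds with $K=7+20\sqrt b$. As $S^N=S$ and $\theta_N=\theta^{\ME}$, that lemma and \eqref{eq:flip} bound the gap by $4(K+1)+2$.
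\end{proof}

\section{Tight Bound for the Best Oblivious Distribution on Trees}
A tree of depth two can have $\lfloor(n-1)/2\rfloor$ twigs, so maximum entropy can lose a factor of order $\sqrt n$. We show next that a mixture of a few distributions $\theta_A$ does far better, and that its order of loss cannot be improved. The lower bound multiplies two losses. One comes from not knowing which clusters deserve priority. The other is the loss found in \cite{HKKSW}, which we prove in the form we need.

\begin{lemma}\label{lem:gadget}
Let $S$ be a random subset of the complete $4$-ary tree of depth $d\ge1$. Suppose that $S$ contains the parent of each of its non-root vertices, and contains each vertex of depth $i$ with probability $c\,2^{-i}$, where $c>0$. Independently of $S$, select the root, and let each selected non-leaf select two of its four children uniformly at random. Then $S$ contains a selected leaf with probability at most $11c/d$.
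\end{lemma}
\begin{proof}
For fixed $S$, let $q_v$ be the probability that $S$ contains a selected leaf in the subtree of $v$, given that $v$ is selected. Note that $q_v=0$ if $v\notin S$. Let $q_1,\dots,q_4$ be the values at the children of $v$, and put $\bar q=\frac12\sum_jq_j$. Then
\[
q_v=\bar q-\frac16\sum_{j<j'}q_jq_{j'}=\bar q-\frac{\bar q^2}3+\frac1{12}\sum_jq_j^2 .
\]
Since $q_v\le\bar q$, this gives $q_v+q_v^2/3\le\frac12\sum_j(q_j+q_j^2/6)$. With sums over the vertices of depth $i$, define
\[
M_i=\frac1{c\,2^i}\sum_v\E\big(q_v+q_v^2/6\big),\qquad Q_i=\frac1{c\,2^i}\sum_v\E q_v^2 .
\]
Then $M_{i+1}\ge M_i+Q_i/6$ and $M_d=7/6$. Since $\sum_v\PP(v\in S)=c\,2^i$, the Cauchy--Schwarz inequality gives $M_i\le\frac76\sqrt{Q_i}$. Hence $M_{i+1}\ge M_i+M_i^2/9$. If $M_0>0$, it follows that $1/M_i-1/M_{i+1}\ge1/(9+M_i)\ge1/11$ for all $i<d$. So $M_0\le11/d$, and the probability in question is at most $cM_0$.
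\end{proof}

\begin{theorem}\label{thm:tree}
The maximum of $\kappa(T)$ over trees on $n$ vertices is $\Theta(\log^2n/\log\log n)$. The upper bound is attained by an explicit mixture of $O(\log n/\log\log n)$ distributions, each given by a three-state Markov tree. The lower bound holds already for the functions $f(S)=\min(|S\cap V|,1)$ with $V\subseteq N$.
\end{theorem}
\begin{proof}
For the upper bound, \eqref{eq:flip} lets us assume that $x_v\le1/2$ for all $v$. Put $h=\lfloor\log_2(L+1)\rfloor$ and $J=\lceil(L+1)/h\rceil$, and define
\[
A_j=\{v:(j-1)h\le\ell(v)<jh\}\quad(1\le j\le J),\qquad\theta^*=\frac1J\sum_{j=1}^J\theta_{A_j}.
\]
Take $\delta_\ell=1/2$ for all $\ell$. If $t\in A_j$, then $s(t)<2^{\ell(t)}$. By \eqref{eq:count}, at most $2+4+\dots+2^h<2^{h+1}$ strands of positive level meet $A_j\cap T_t$. So Lemma \ref{lem:key} applies with $\Delta=2^h\le L+1$, and gives $K=8L+15$ in Lemma \ref{lem:reduce}. The sets $S^{A_j}$ partition $S$. For all $\pi\in\Theta(\mu)$ and $f\in\F$ we therefore have
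\[
\E_\pi f\le\sum_{j=1}^J\E_\pi f(S^{A_j})\le32(L+2)\sum_{j=1}^J\E_{\theta_{A_j}}f=32(L+2)J\;\E_{\theta^*}f .
\]
Since $L\le1+\log_2n$, this is the claimed bound.

We prove the lower bound in five steps. Fix integers $k\ge2$ and $d\ge1$. Put $R=k^2d$, $c=R^{-k}$, $\lambda_0=0$ and $\lambda_i=cR^{i-1}$ for $1\le i\le k$.
\begin{enumerate}
\item \emph{The specification.} Let $U$ be the complete $R^2$-ary tree with leaves at height $0$ and root at height $k$. A vertex of $U$ at height $i$ has marginal $\lambda_i+\dots+\lambda_k$, and is present whenever its parent is. It is thus the top of a cluster with probability $\lambda_i$. To each leaf $e$ of $U$, attach as a child the root of a complete $4$-ary tree $G_e$ of depth $d$. A vertex at depth $i$ of $G_e$ has marginal $c\,2^{-i}$, and is present only if its parent is. All marginals are at most $2/R\le1/2$. The edge tables are nonnegative, so this defines a specification $\mu$.

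\item \emph{A random function.} Choose $j$ uniformly from $\{1,\dots,k-1\}$, and select the root of $U$. Each selected vertex at height $i\ge1$ selects a uniformly random set of its children. The size of this set is $R^2$ if $i=j+1$, is $1$ if $i=j$, and is $R$ otherwise. At each height $i\ne j$ there are then $R^{k-i}$ selected vertices. Each selected vertex at height $j$ has $R^{j-1}$ selected leaves of $U$ below it. For every value of $j$, a given leaf of $U$ is selected with probability $R^{-k}$.

Independently, run the selection of Lemma \ref{lem:gadget} in every $G_e$. Let $V$ consist of the selected leaves of those $G_e$ for which $e$ is selected. Then $|V|=R^k2^d$. Put $f_V(S)=\min(|S\cap V|,1)$.

\item \emph{For every outcome, $f_V^\mu\ge1/2$.} For $v\in V\cap G_e$, form a set from the path in $G_e$ from its root to $v$, together with the whole subtree of $U$ rooted at the ancestor of $e$ at height $j$. Let $\sigma$ put mass $c\,2^{-d-1}$ on each of these sets. Its total mass is $1/2$, and $f_V=1$ on its support. We check that its edge tables are entrywise at most those of $\mu$.
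\begin{itemize}
\item Under $\mu$, both ends of any edge are absent with probability at least $1/2$.
\item On an edge of $U$, only two other patterns occur under $\sigma$. Either the child alone is present and has height $j$, or both ends are present and have height at most $j$. Such a pattern has mass at most $\lambda_j/2$ under $\sigma$, and at least $\lambda_j$ under $\mu$.
\item On the remaining edges, the child is never present alone under $\sigma$. On the edge from $e$ to the root of $G_e$, both ends are present with mass at most $c/2$. The vertex $e$ alone is present with mass at most $\lambda_j/2$, and $x_e-c\ge\lambda_j+\lambda_k-c\ge\lambda_j$.
\item Inside $G_e$, a parent at depth $i$ is present with mass at most $c\,2^{-i-1}$ under $\sigma$. Under $\mu$, each of the two patterns in which it is present has exactly this probability.
\end{itemize}
The differences of the tables are nonnegative and agree at the vertices. Adding their Markov tree to $\sigma$ gives a member of $\Theta(\mu)$ under which $\E f_V\ge1/2$.

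\item \emph{Every $\theta\in\Theta(\mu)$ does badly on average.} Let $S\sim\theta$ be independent of the choices in step 2. Suppose that $S$ meets $V\cap G_e$. Then, almost surely, $e\in S$ and the top of its cluster is a selected vertex of $U$. The probability that some selected vertex at a height other than $j$ is a top is at most $\sum_{i\ne j}R^{k-i}\lambda_i\le k/R$.

It remains to consider tops at height $j$. Fix $e$, and condition on $S$ and on the selection inside $G_e$. The probability that $j$ equals the height of the top of the cluster of $e$, and that $e$ is selected, is at most $R^{-k}/(k-1)$. Applying Lemma \ref{lem:gadget} and summing over the $R^{2k}$ leaves $e$, we obtain
\begin{equation}\label{eq:avg}
\E_V\,\E_\theta f_V\le\frac kR+R^{2k}\cdot\frac{R^{-k}}{k-1}\cdot\frac{11c}d\le\frac{12}{(k-1)d}.
\end{equation}
Together with step 3, this shows that $\gap(\theta)\ge(k-1)d/24$.

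\item \emph{The parameters.} The tree has at most $4R^{2k}4^d$ vertices. For large $n$, take $d=\lfloor\frac14\log_2n\rfloor$ and $k=\lfloor d/(6\log_2d)\rfloor$. Then $R^{2k}\le d^{6k}\le2^d$, so there are at most $4n^{3/4}\le n$ vertices. Add vertices of marginal $0$ to reach exactly $n$. Finally, $(k-1)d=\Omega(\log^2n/\log\log n)$. \qedhere
\end{enumerate}
\end{proof}

\section{Tight Bound for General Graphs}
Once $G$ has cycles, tables that agree at the vertices need not be realized by any distribution, and the constructions above are unavailable. We use convexity instead, and choose a distribution by the rule of proportional fairness \cite{Kelly}. The argument is not restricted to bivariate information.

\begin{lemma}\label{lem:convex}
Let $\Theta$ be a nonempty compact convex set of distributions on $2^N$, all with the same marginals $x$. Then there is $\theta^*\in\Theta$ such that $\E_\pi f\le2\sqrt n\;\E_{\theta^*}f$ for all $\pi\in\Theta$ and $f\in\F$.
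\end{lemma}
\begin{proof}
Elements with $x_i=0$ can be deleted, so assume that there are none. Consider all ways of drawing $S$ from a member of $\Theta$ and then picking at most one element of $S$, possibly at random. Let $\lambda_i$ be the probability that $i$ is picked. The attainable vectors $\lambda$ form a compact convex set that contains a strictly positive vector. Let $\lambda^*$ maximize $\sum_i\ln\lambda_i$ over this set, and let $\theta^*$ be a distribution from which it arises. The first-order optimality condition is
\begin{equation}\label{eq:fair}
\sum_i\lambda_i/\lambda_i^*\le n\quad\text{for all attainable }\lambda .
\end{equation}
Put $B=\{i:x_i>\sqrt n\,\lambda_i^*\}$, and fix $\pi$ and $f$. The picked element belongs to $S$, so
\[
\E_\pi f(S\setminus B)\le\sum_{i\notin B}x_if(\{i\})\le\sqrt n\sum_i\lambda_i^*f(\{i\})\le\sqrt n\;\E_{\theta^*}f .
\]
Now draw $S\sim\pi$, and pick an element of $S\cap B$ of smallest marginal if there is one. Let $\lambda$ be the resulting vector. If $i$ is picked, then $S\cap B\subseteq\{j:x_j\ge x_i\}$. By Lemma \ref{lem:frac}, the value of $f$ on the latter set is at most $\E_{\theta^*}f/x_i$. Using \eqref{eq:fair},
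\[
\E_\pi f(S\cap B)\le\E_{\theta^*}f\;\sum_{i\in B}\frac{\lambda_i}{x_i}
\le\frac{\E_{\theta^*}f}{\sqrt n}\sum_i\frac{\lambda_i}{\lambda_i^*}\le\sqrt n\;\E_{\theta^*}f .
\]
Adding the two bounds completes the proof.
\end{proof}

\begin{theorem}\label{thm:general}
Every graph $G$ on $n$ vertices has $\kappa(G)\le2\sqrt n$. If $G$ is complete, then $\kappa(G)\ge\frac12\lfloor\sqrt n/2\rfloor$.
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{lem:convex} with $\Theta=\Theta(\mu)$. For the lower bound, we may assume that $M=\lfloor\sqrt n/2\rfloor\ge1$. Form disjoint groups $V_1,\dots,V_M$ of $4M-1$ elements each, and give the other elements marginal $0$. Within a group let $x_i=1/(4M)$ and $x_{ij}=1/(8M)$. For all other pairs let $x_{ij}=0$.

The data of one group can be realized in two ways. The first uses mass $1/(2M)$, spread uniformly over the subsets of the group. The second uses mass $1/2$, with $1/(8M)$ on the whole group and $1/(8M)$ on each singleton. Use the second way for $V_j$ and the first for all other groups, and put the remaining mass on $\emptyset$. This distribution is feasible, so $f_j(S)=\min(|S\cap V_j|,1)$ has $f_j^\mu\ge1/2$. Under any $\theta\in\Theta(\mu)$, however, $S$ meets at most one group. Hence $\sum_j\E_\theta f_j\le1$, and $\E_\theta f_j\le1/M$ for some $j$.
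\end{proof}

The polylogarithmic bound of Theorem \ref{thm:tree} fails as soon as triangles are allowed.

\begin{theorem}\label{thm:cactus}
For every integer $M\ge2$ there is a graph $G$ on at most $2M^3$ vertices in which every cycle is a triangle and $\kappa(G)\ge M/2$. The bound remains valid if the joint distribution on each triangle is also specified.
\end{theorem}
\begin{proof}
Take a hub $o$ and $M(M-1)$ legs. Each leg has its own vertices $u_0,\dots,u_M,e_1,\dots,e_M$, the edge $ou_0$, and the triangles $u_{i-1}u_ie_i$. Say that a leg is in state $i\in\{1,\dots,M\}$ if its present vertices are $u_0,\dots,u_{i-1},e_i$.

Let $\epsilon=1/(M+1)$, and define $\pi_j$ for $1\le j\le M$ as follows. With probability $\epsilon$, the hub is present and all legs are in a common state, chosen uniformly among the states other than $j$. For each leg, with probability $\epsilon/(M-1)$, that leg is in state $j$ and nothing else is present. Under $\pi_j$, every leg takes every state with probability $\epsilon/(M-1)$. So all the $\pi_j$ agree on every edge and every triangle. Let $\mu$ be their common specification, and let $f_j$ indicate that $e_j$ is present in some leg. Then $f_j^\mu\ge M\epsilon$.

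Under any $\theta\in\Theta(\mu)$, the zero entries of the edge tables force the following almost surely. If $u_i$ is present, so is $u_{i-1}$. If $e_i$ is present, then $u_{i-1}$ is present and $u_i$ is absent. A leg therefore contains at most one present $e_i$, and only when its $u_0$ is present. For each leg, $u_0$ is present without the hub with probability $\epsilon/(M-1)$. Splitting according to whether the hub is present gives $\sum_j\E_\theta f_j\le M\epsilon+M\epsilon$. Hence $\E_\theta f_j\le2\epsilon$ for some $j$.
\end{proof}

\section{Two Examples}
The two applications considered in \cite{RN} both have counterparts for correlated data.

\begin{example}
\textit{Distributionally robust optimization with serial or tree information.} Suppose that each decision $y$ in a finite set $\mathcal Y$ has a nonnegative monotone submodular cost $f_y$. An instance is the $k$-sum cost $f_y(S)=\max\{\sum_{i\in I}c_iy_i:I\subseteq S,\ |I|\le k\}$, with $c\ge0$ and $y\in\{0,1\}^n$. The robust problem is to minimize $f_y^\mu$ over $\mathcal Y$. Fix $\theta\in\Theta(\mu)$, and let $\hat y$ be a $\gamma$-approximate minimizer of $\E_\theta f_y$. Since $\theta$ is feasible and does not depend on $y$,
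\[
f_{\hat y}^\mu\le\gap(\theta)\,\E_\theta f_{\hat y}\le\gamma\,\gap(\theta)\min_{y\in\mathcal Y}f_y^\mu .
\]
If the data describe consecutive periods, Theorem \ref{thm:me} shows that planning against the fitted Markov chain loses only a constant factor, whatever long-range dependence is present. If the data form a tree, planning against the distribution of Theorem \ref{thm:tree} loses a factor $O(\log^2n/\log\log n)$. A sample from that distribution takes $O(n)$ operations: choose $j$ at random, compute \eqref{eq:yz}, and follow Table \ref{tab:three} down the tree.
\end{example}

\begin{example}
\textit{Term-by-term bounds for weighted coverage.} Let $f=\sum_jw_jf_j$, where $w_j\ge0$ and $f_j(S)=\min(|S\cap V_j|,1)$. A natural upper bound on $f^\mu$ takes the worst case of each union separately. For every $\theta\in\Theta(\mu)$ we have $\sum_jw_jf_j^\mu\le\gap(\theta)\,\E_\theta f$. Hence
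\[
f^\mu\le\sum_jw_jf_j^\mu\le\kappa(G)\,f^\mu .
\]
The bound is therefore accurate to within a factor $O(1)$ on paths, $O(\log^2n/\log\log n)$ on trees and $2\sqrt n$ in general. The last two orders are attained. On trees, use the law of $V$ in \eqref{eq:avg} as the weights. On the complete graph, use equal weights in the proof of Theorem \ref{thm:general}.
\end{example}

Theorem \ref{thm:cactus} shows that marginals on triples can force a polynomial gap when the triples are arranged in a branching pattern. We expect that this cannot happen along a line. The cases $k=1$ and $k=2$ of the following statement are Theorems \ref{thm:classic} and \ref{thm:me}, and we have not proved it for $k\ge3$.

\begin{conj}
For every $k$ there is a constant $c_k$ with the following property. If the joint distribution of every $k$ consecutive elements of $\{1,\dots,n\}$ is specified, then the maximum entropy distribution attains the worst-case expected value of every nonnegative monotone submodular function up to a factor $c_k$.
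\end{conj}

\end{document}
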